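# The price of moving the knots: minimal penalty and best oracle constant for lower regular histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study penalized maximum likelihood selection of a histogram for a positive, nonconstant $C^1$ density on $[0,1]$, with at most $N_n$ cells, where $n^{1/3}\ll N_n\ll n/(\ln n)^2$. For polynomial collections of lower regular partitions, Saumard showed that half AIC is the minimal penalty and that AIC has an oracle constant tending to one. We determine what happens without the restriction on cardinality, when every partition into $D$ intervals of length at least $A/D$ is allowed.

The minimal penalty is then $\kappa(A)$ times half AIC, where $\kappa(A)$ does not depend on the density. As $A\to0$, we have $\kappa(A)\sim\ln(1/A)$, so AIC itself overfits for small $A$. As $\varepsilon\to0$,
$$\kappa(1-\varepsilon)-1\asymp\sqrt\varepsilon\,(\ln(1/\varepsilon))^{3/4}.$$
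For $A=1-\varepsilon$ with $\varepsilon$ small and fixed, and for large $n$, the pathwise oracle constant of AIC exceeds one by a quantity of this same order. No deterministic penalty improves the order, even after adding an arbitrary data-driven function of the dimension.

**Keywords:** Maximum likelihood, irregular histograms, AIC, minimal penalty, oracle inequality, generic chaining.

## 1 Introduction

This paper is concerned with the limits of Akaike's criterion [1] and of the slope heuristics of Birgé and Massart [4] in histogram selection. Saumard [14] validated both for the Kullback–Leibler loss under two structural assumptions. The collection contains polynomially many models, and each partition is *lower regular*, meaning that its $D$ cells have measure at least $A/D$. In that setting the minimal penalty is $(D-1)/(2n)$, and twice this penalty gives a pathwise oracle inequality with constant tending to one, whatever the value of $A$. Saumard and Navarro [15] later treated unbounded log-densities and added a finite sample correction.

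Less is known for richer collections. Castellan [6] gave sufficient penalties for irregular histograms by counting models. Such counts underlie the procedure of Rozenholc, Mildenberger and Gather [13] and, for change-points, that of Lebarbier [10]. Birgé and Massart [4] obtained lower bounds on the penalty for certain large Gaussian collections. Arlot [2, Sections 4.7 and 8.3.4] reviews the partial results on large collections and lists the subject among the open problems.

We keep lower regularity and allow all the interval partitions that satisfy it. We assume that the density is positive, nonconstant and $C^1$, and that the largest dimension lies strictly between the orders $n^{1/3}$ and $n/(\ln n)^2$. We show that a sharp minimal penalty still exists and is still linear in $D$, with no logarithmic factor in $n$. However, it exceeds half AIC for every $A<1$, and it exceeds AIC for small $A$.

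Our main result concerns partitions that are almost regular. Suppose that cells may be shorter than $1/D$ by a small fraction $\varepsilon$. Then the minimal penalty and the oracle constant of AIC both increase by a relative amount of exact order $\sqrt\varepsilon(\ln(1/\varepsilon))^{3/4}$. The lower bound on the oracle constant holds at every density considered. It applies to every sum of a deterministic penalty and a data-driven function of the dimension.

The exponent $3/4$ is the one found by Shor [16] and by Leighton and Shor [11] in planar matching, and it arises here for the following reason. Displacements of knots accumulate, so a block of $L$ knots can move by about $\varepsilon L$ cell widths. Each of the roughly $\tau=\ln(1/\varepsilon)$ scales can therefore be used to fit the noise. If each scale changes the widths by $\varepsilon/\sqrt\tau$, it gains $(\varepsilon/\sqrt\tau)^{1/2}$ per cell, for a total of $\sqrt\varepsilon\,\tau^{3/4}$.

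Our multiscale construction adapts the lower bound argument from the matching literature, and our upper bound uses Talagrand's ellipsoid theorem [17]. The same mechanism appears in the work of Ding and Wirth [7] and of Otto, Palmieri and Wagner [12]. For fixed $D$, the Gaussian supremum that we study is essentially the limit of the multiple break statistic of Bai and Perron [3]. Here $D$ diverges, and we must also control the interaction of the noise with the bias, which is as large as the effect under study. We do so by showing that this interaction depends mostly on a small, locally periodic part of the noise.

Section 2 sets the framework and Section 3 states the results. Section 4 mentions two open questions. Section 5 contains the proofs, with technical lemmas and cited tools at the end.

## 2 Framework and notations

### 2.1 Maximum likelihood estimation

Let $\xi_1,\dots,\xi_n$ be i.i.d. with law $P$ and Lebesgue density $s$ on $[0,1]$, and let $P_n$ be their empirical measure. We write $\mathcal K(f,g)=\int f\ln(f/g)$, and $\|\cdot\|$ for the norm of $L^2[0,1]$. Throughout, we assume the following, where $N_n$ is the largest dimension allowed.

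**(S)** The density $s$ is positive, nonconstant and $C^1$ on $[0,1]$.

**(N)** $N_n/n^{1/3}\to\infty$ and $N_n(\ln n)^2/n\to0$.

A statement holds *with high probability* (w.h.p.) if it holds with probability at least $1-n^{-2}$ for all $n\ge n_0$. The threshold $n_0$ may depend on all the fixed parameters.

### 2.2 Histogram models

A partition $\Lambda$ of dimension $D=D_\Lambda$ has knots $0=t_0<\dots<t_D=1$ and cells $I_i=(t_{i-1},t_i]$. The Kullback–Leibler projection of $s$ and the maximum likelihood estimator are
$$s_\Lambda=\sum_{I\in\Lambda}\frac{P(I)}{|I|}\mathbf 1_I,\qquad \hat s_\Lambda=\sum_{I\in\Lambda}\frac{P_n(I)}{|I|}\mathbf 1_I .$$
The true and empirical excess risks are $\mathcal K(s_\Lambda,\hat s_\Lambda)$ and $\mathcal K(\hat s_\Lambda,s_\Lambda)$. Moreover,
$$\mathcal K(s,\hat s_\Lambda)=\mathcal K(s,s_\Lambda)+\mathcal K(s_\Lambda,\hat s_\Lambda).\tag{1}$$

For $A\in(0,1]$, let $\mathcal L_D(A)$ be the set of partitions of dimension $D$ with $D\min_i|I_i|\ge A$, and put
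$$\mathcal M_n(A)=\bigcup_{D\le N_n}\mathcal L_D(A).$$
Let $\mathcal N_D(\varepsilon)\subset\mathcal L_D(1-\varepsilon)$ consist of the partitions with $\big|D|I_i|-1\big|\le\varepsilon$ for all $i$.

Given a collection and a penalty, $\hat\Lambda$ denotes any element that minimizes $P_n(-\ln\hat s_\Lambda)+\operatorname{pen}(\Lambda)$ to within $1/n$.

### 2.3 The Gaussian chi-square

Let $W$ be a standard Brownian motion and $W(I)$ its increment over $I$. Set
$$Q(\Lambda)=\sum_{I\in\Lambda}\frac{W(I)^2}{|I|},\qquad m_D(A)=\mathbb E\sup_{\mathcal L_D(A)}Q,\qquad \kappa(A)=\sup_{D\ge1}\frac{m_D(A)}D,$$
and
$$\delta(\varepsilon)=\sqrt\varepsilon\,(\ln(1/\varepsilon))^{3/4}.$$

## 3 Results

### 3.1 The constant $\kappa$

**Theorem 1.** *The function $\kappa$ is finite and nonincreasing, $\kappa(1)=1$, and $m_D(A)/D\to\kappa(A)$ as $D\to\infty$. As $A\to0$, $\kappa(A)\sim\ln(1/A)$. There are absolute constants $c,C,\varepsilon_0>0$ such that*
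$$c\,\delta(\varepsilon)\le\kappa(1-\varepsilon)-1\le C\,\delta(\varepsilon),\qquad 0<\varepsilon\le\varepsilon_0.\tag{2}$$

### 3.2 True and empirical excess risks

**Theorem 2.** *Assume (S) and (N), and fix $A\in(0,1]$ and $\eta>0$. W.h.p., for all $(\ln n)^2\le D\le N_n$, both*
$$\sup_{\Lambda\in\mathcal L_D(A)}\mathcal K(s_\Lambda,\hat s_\Lambda)\quad\text{and}\quad\sup_{\Lambda\in\mathcal L_D(A)}\mathcal K(\hat s_\Lambda,s_\Lambda)$$
*lie between $(\kappa(A)-\eta)D/(2n)$ and $(\kappa(A)+\eta)D/(2n)$.*

### 3.3 Model selection

The next theorem identifies the minimal penalty.

**Theorem 3.** *Assume (S) and (N), fix $A\in(0,1]$, and select in $\mathcal M_n(A)$. The following hold w.h.p., with positive constants $c,C$ depending only on $s,A,\lambda,\lambda'$. The oracle loss satisfies*
$$cn^{-2/3}\le\inf_{\Lambda\in\mathcal M_n(A)}\mathcal K(s,\hat s_\Lambda)\le Cn^{-2/3}.$$

*(i) If $0\le\operatorname{pen}(\Lambda)\le\lambda D_\Lambda/(2n)$ for all $\Lambda$, with $\lambda<\kappa(A)$, then*
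$$D_{\hat\Lambda}\ge cN_n\quad\text{and}\quad \mathcal K(s,\hat s_{\hat\Lambda})\ge c\,\frac{N_n}{n^{1/3}}\inf_\Lambda\mathcal K(s,\hat s_\Lambda).$$

*(ii) If $\lambda D_\Lambda/(2n)\le\operatorname{pen}(\Lambda)\le\lambda'D_\Lambda/(2n)$ for all $\Lambda$, with $\lambda>\kappa(A)$, then*
$$D_{\hat\Lambda}\le Cn^{1/3}\quad\text{and}\quad \mathcal K(s,\hat s_{\hat\Lambda})\le C\inf_\Lambda\mathcal K(s,\hat s_\Lambda).$$

We now turn to the leading constant in the oracle inequality.

**Theorem 4.** *Assume (S) and (N). There are $c,C,\varepsilon_0>0$, depending only on $s$, with the following property. Fix $0<\varepsilon\le\varepsilon_0$ and select in a deterministic collection $\mathcal M$ such that*
$$\bigcup_{D\le N_n}\mathcal N_D(\varepsilon)\subset\mathcal M\subset\mathcal M_n(1-\varepsilon).$$

*(i) For AIC, that is $\operatorname{pen}(\Lambda)=(D_\Lambda-1)/n$, we have w.h.p.*
$$\mathcal K(s,\hat s_{\hat\Lambda})\le(1+C\delta(\varepsilon))\inf_{\Lambda\in\mathcal M}\mathcal K(s,\hat s_\Lambda).$$

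*(ii) Let $\operatorname{pen}(\Lambda)=\operatorname{pen}_0(\Lambda)+\operatorname{pen}_1(D_\Lambda)$. Here $\operatorname{pen}_0:\mathcal M\to[0,\infty]$ is deterministic and not identically infinite, and $\operatorname{pen}_1$ is real-valued and may depend arbitrarily on the data. Then w.h.p.*
$$\mathcal K(s,\hat s_{\hat\Lambda})\ge(1+c\delta(\varepsilon))\inf_{\Lambda\in\mathcal M}\mathcal K(s,\hat s_\Lambda).$$

### 3.4 Comments

By (2) and monotonicity, $\kappa(A)>1$ for every $A<1$. Thus half AIC is the minimal penalty on $\mathcal M_n(A)$ only when $A=1$. For small $A$ we have $\kappa(A)>2$, and Theorem 3(i) applies to AIC.

The smallest collection allowed in Theorem 4 satisfies assumptions (P2), (Abd), (Alr) and (Ap) of [14]. What we drop is the polynomial complexity assumption (P1). Our largest dimension is also slightly below the order $n/(\ln n)^2$ required there by (P3).

In Theorem 4(ii), $\operatorname{pen}_0$ may depend on $n$, on the positions of the knots, and even on $s$. The bound covers any slope calibration of a penalty whose shape depends on the dimension only. It also covers the restriction to any deterministic subcollection, with the oracle still taken over $\mathcal M$.

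## 4 Two open questions

We have not shown that $(\kappa(1-\varepsilon)-1)/\delta(\varepsilon)$ converges as $\varepsilon\to0$. Also, Theorem 4(ii) concerns penalties and not arbitrary selection rules. Some restriction is needed at a fixed density, since the oracle is itself a function of the data. A minimax lower bound of the same order over all rules is not proved here.

## 5 Proofs

Put $v_n=n^{1/3}$, $\tau=\ln(1/\varepsilon)$, $\delta=\delta(\varepsilon)$ and $\rho=\sqrt{\varepsilon\tau}$. Note that $\rho/\delta\to0$ as $\varepsilon\to0$. The constants $c,C$ may change from line to line. Terms $o(\cdot)$ are bounded deterministically and uniformly in the partition, and may depend on $s$, $A$ and $(N_n)$.

The tools (G1)–(G6) are stated in Section 5.5. To obtain statements w.h.p., we apply them with $u=6\ln n$ and take union bounds over at most $n^2$ events.

For piecewise $C^1$ functions $f$, we define $W(f)=\int f\,dW$ pathwise by integration by parts. All the Gaussian functionals below are then continuous in the knots. If $f$ is $C^1$ on $I$, then
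$$|W(f\mathbf 1_I)|\le\Big(\sup_I|f|+\int_I|f'|\Big)\operatorname{osc}_IW.\tag{3}$$
For a symmetric operator $H=\sum_k\lambda_ke_k\otimes e_k$ of finite rank, set $W[H]=\sum_k\lambda_kW(e_k)^2$. Thus $Q(\Lambda)=W[\Pi_\Lambda]$, where $\Pi_\Lambda$ is the orthogonal projector onto the step functions on $\Lambda$.

### 5.1 Proof of Theorem 1

By scaling, we may view $\mathcal L_D(A)$ as the set of partitions of $[0,D]$ into $D$ cells of length at least $A$. Concatenation gives $m_{D+D'}\ge m_D+m_{D'}$, so $m_D/D\to\kappa$ by Fekete's lemma. Monotonicity and $\kappa(1)=1$ are immediate. The upper bound in (2) follows by integrating Lemma 9, and the lower bound follows from Lemma 11.

*Upper bound for general $A$.* Let $\ell=\log_2(1/A)$, $a_i=\lfloor\log_2(|I_i|/A)\rfloor$ and $w_i=A2^{a_i}$. Round each interior knot $t_i$ down to a multiple of $w_i\wedge w_{i+1}$. Group the partitions into classes according to $(a_i)$ and the rounded knots.

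Within a class, $I_i$ has length at least $w_i$ and lies in a fixed interval of length $3w_i$. Bounding increments by oscillations shows that the supremum of $Q$ over the class has mean at most $CD$.

We now count the classes. By Jensen's inequality, $\sum a_i\le D\ell$, so there are at most $(e(1+\ell))^D$ sequences $(a_i)$. Given this sequence and the preceding rounded knot, the rounded value of $t_i$ has at most $5\cdot2^{(a_i-a_{i+1})_+}$ possibilities.

Let $S$ be the set of first indices of the maximal strictly decreasing runs of $(a_i)$ that have at least two terms. Then $|S|\le D/2$, and Jensen's inequality gives
$$\sum_i(a_i-a_{i+1})_+\le\sum_{i\in S}a_i\le|S|\log_2\frac D{A|S|}\le\frac{D\ell}2+D.$$
The number $\mathsf N$ of classes therefore satisfies
$$\ln\mathsf N\le\tfrac D2\ln(1/A)+D\ln(1+\ell)+CD.$$
By (G1) and the usual bound for a maximum of sub-Gaussian variables,
$$\sqrt{m_D}\le1+C\sqrt D+\sqrt{2\ln\mathsf N}.$$
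Hence $\kappa(A)$ is finite, and is at most $(1+o(1))\ln(1/A)$ as $A\to0$.

*Lower bound for small $A$.* Take $D=2k+1$. In each interval $[2j-1,2j]$, $1\le j\le k$, consider $\lfloor1/A\rfloor$ disjoint intervals of length $A$, and choose the one with the largest squared increment. The $k+1$ complementary intervals have length at least one. Thus, for independent standard Gaussians $Z_j$,
$$\kappa(A)\ge\tfrac12\,\mathbb E\max_{j\le1/A}Z_j^2\sim\ln(1/A).\qquad\square$$

### 5.2 Proof of Theorem 2

Theorem 1, Lemma 12 and (G1) show that w.h.p., for all $D\le N_n$,
$$\sup_{\mathcal L_D(A)}Q=\kappa(A)D+o(D+\ln^2n),\qquad \inf_{\mathcal L_D(A)}Q\ge cD-C\ln n.\tag{4}$$

Let $\zeta_{N,j}=N(\operatorname{osc}_{[(j-1)/N,j/N]}W)^2$. For fixed $N$ these variables are i.i.d., and $\mathbb Ee^{\zeta_{N,j}/C}\le2$. A Chernoff bound and a union bound over index sets give, w.h.p.,
$$\sum_{j\in J}\zeta_{N,j}\le C\big(|J|\ln(eN/|J|)+\ln n\big)\tag{5}$$
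for all $N\le n$ and all nonempty $J\subset\{1,\dots,N\}$. In particular, $\operatorname{osc}_IW\le C\sqrt{|I|\ln n}$ whenever $|I|\ge1/n$.

Define the rescaled bias, loss and empirical risk by
$$\beta(\Lambda)=2n\mathcal K(s,s_\Lambda),\quad R(\Lambda)=2n\mathcal K(s,\hat s_\Lambda),\quad \Gamma(\Lambda)=2nP_n\ln(s/\hat s_\Lambda).$$
The partition $\hat\Lambda$ minimizes $\Gamma+2n\operatorname{pen}$ to within $2$. Also set
$$g_\Lambda=2\sqrt{ns}\,\ln(s/s_\Lambda),\qquad X(\Lambda)=W(g_\Lambda).$$

Theorem 2 follows from (4) and the first assertion of the next lemma.

**Lemma 5.** *The sample and $W$ can be coupled so that w.h.p., uniformly on $\mathcal M_n(A)$, both $2n\mathcal K(s_\Lambda,\hat s_\Lambda)$ and $2n\mathcal K(\hat s_\Lambda,s_\Lambda)$ equal $Q+o(D+\ln^2n)$, and*
$$R=\beta+Q+o(D+\ln^2n),\qquad \Gamma=\beta-Q+X+o(\beta+D+\ln^2n).\tag{6}$$

**Proof.** Let $\nu=\sqrt n(P_n-P)$. By (G6) and a time change,
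$$\nu([0,t])=\int_0^t\sqrt s\,dW-ZP([0,t])+e(t),$$
where $Z=W(\sqrt s)$ and $e(0)=e(1)=0$. W.h.p., $|Z|\le C\sqrt{\ln n}$ and $\sup|e|\le C\ln n/\sqrt n$. Applying (3) to $\sqrt s-\sqrt{s_\Lambda}$ gives, for each cell,
$$\Big|\frac{\nu(I)}{\sqrt{P(I)}}-\frac{W(I)}{\sqrt{|I|}}\Big|\le C\Big(\sqrt{|I|\ln n}+\frac{\ln n}{\sqrt{n|I|}}\Big).$$
Hence $Q_n=\sum_I\nu(I)^2/P(I)$ satisfies
$$|\sqrt{Q_n}-\sqrt Q|\le C\big(\sqrt{\ln n}+D\ln n/\sqrt n\big).$$
By (N) and (4), $Q_n=Q+o(D+\ln^2n)$.

The cellwise bound and (5) also show that $r_I=P_n(I)/P(I)-1$ is $o(1)$. The two excess risks are
$$\sum_IP(I)\big(r_I-\ln(1+r_I)\big)\quad\text{and}\quad\sum_IP(I)\big((1+r_I)\ln(1+r_I)-r_I\big).$$
Both equal $(1+o(1))Q_n/(2n)$. Together with (1), this gives the formula for $R$.

Finally, $f=\ln(s/s_\Lambda)$ has total variation at most $C$, because $s_\Lambda$ equals a value of $s$ on each cell. Therefore
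$$2n(P_n-P)f=X-Z\beta/\sqrt n+O(\ln n).$$
The formula for $\Gamma$ follows from $\Gamma=\beta+2n(P_n-P)f-2n\mathcal K(\hat s_\Lambda,s_\Lambda)$. $\square$

### 5.3 Proofs of Section 3.3

In the next two lemmas, the constants depend only on $s$.

**Lemma 6.** *Every interval partition satisfies $\beta\asymp n\|s-s_\Lambda\|^2$ and*
$$cn/D^2\le\beta\le Cn\max_I|I|^2.$$
*If $D\to\infty$ and all cells have length at most $3/D$, then*
$$\beta=\frac n{12}\sum_I|I|^2\int_I\frac{s'^2}s+o(n/D^2).$$

**Proof.** The equivalence holds because $s$ and $s_\Lambda$ are bounded above and away from zero. The upper bound follows since $s$ is Lipschitz.

The Lipschitz property also gives $\int_I(s-s_\Lambda)^2\ge c(\operatorname{osc}_Is)^3$. Since $\sum_I\operatorname{osc}_Is\ge\operatorname{osc}_{[0,1]}s>0$, Hölder's inequality gives the lower bound. The last formula is a Taylor expansion, using the uniform continuity of $s'$. $\square$

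For an integer $N$, let $\Lambda^{[N]}$ be obtained by cutting each cell with $|I|>2/N$ into $\lfloor N|I|\rfloor$ equal pieces. These *new cells* have lengths in $[1/N,2/N]$.

**Lemma 7.** *W.h.p., the following holds for all interval partitions $\Lambda$ and all $1\le m\le N\le n$. If $\Lambda^{[N]}$ has at most $m$ new cells and $S=m\ln(eN/m)+\ln n$, then*
$$0\le Q(\Lambda^{[N]})-Q(\Lambda)\le CS,\qquad |X(\Lambda^{[N]})-X(\Lambda)|\le C\sqrt{\beta(\Lambda)S}.$$
*Moreover, $|X(\Lambda)|\le C\big(v_n+\sqrt{v_n\beta(\Lambda)}\big)$.*

**Proof.** A new cell overlaps at most three intervals of the grid of mesh $1/N$, and a grid interval overlaps at most two new cells. By (5),
$$\sum_{I\text{ new}}(\operatorname{osc}_IW)^2/|I|\le CS.$$
Since refinement increases $Q$, this proves the first claim.

Let $c_I$ be the value of $\ln(s_{\Lambda^{[N]}}/s_\Lambda)$ on a new cell $I$. Then
$$X(\Lambda)-X(\Lambda^{[N]})=2\sqrt n\sum_{I\text{ new}}c_IW(\sqrt s\,\mathbf 1_I),$$
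and $n\sum c_I^2|I|\le Cn\|s-s_\Lambda\|^2\le C\beta(\Lambda)$. The second claim follows from (3) and Cauchy–Schwarz.

For the last claim, take $m=N=\lceil v_n\rceil$. By (3) and (5),
$$|X(\Lambda^{[N]})|\le C\sqrt n\sum_{I\in\Lambda^{[N]}}|I|\operatorname{osc}_IW\le C\sqrt n\,N^{-3/2}\sum_j\sqrt{\zeta_{N,j}}\le Cv_n.$$
Combine this with the second claim. $\square$

Lemmas 5 and 7 imply that w.h.p., on $\mathcal M_n(A)$,
$$\tfrac12\beta-Q-Cv_n-o(D)\le\Gamma\le2\beta-Q+Cv_n+o(D).\tag{7}$$

**Proof of Theorem 3.** By (4), (6) and Lemma 6,
$$R\ge cn/D^2+cD-o(v_n)\ge cv_n.$$
The regular partition $\Lambda_0$ with $\lceil v_n\rceil$ cells has $R(\Lambda_0)\le Cv_n$ and $\Gamma(\Lambda_0)\le Cv_n$. This gives the order of the oracle loss.

(i) Let $N=\lceil v_n\rceil$, and let $\Lambda$ maximize $Q$ on $\mathcal L_{N_n-N}(A)$. Then $\Lambda^{[N]}$ belongs to $\mathcal M_n(A)$ and satisfies $\beta\le Cv_n$ and $Q\ge(\kappa-o(1))N_n$. By (7), its value of $\Gamma+2n\operatorname{pen}$ is at most $-(\kappa-\lambda-o(1))N_n$.

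The lower bound in (7) then forces $Q(\hat\Lambda)\ge(\kappa-\lambda-o(1))N_n$. Both conclusions follow from (4) and (6).

(ii) Comparison with $\Lambda_0$, using (4) and (7), gives
$$\tfrac12\beta(\hat\Lambda)+(\lambda-\kappa-o(1))D_{\hat\Lambda}\le Cv_n.$$
Thus $D_{\hat\Lambda}\le Cv_n$ and, by (4) and (6), $R(\hat\Lambda)\le Cv_n$. $\square$

**Proof of Theorem 4.** Here all constants, including those in $O(\cdot)$, depend only on $s$. Since $\varepsilon$ is fixed, terms $o(v_n)$ can be absorbed into $O(\rho v_n)$.

*Step 1: localization.* By Lemma 9, and by (4) when $D<1/\varepsilon$, we have w.h.p.
$$|Q-D|\le C\delta D+o(D+\ln^2n)\quad\text{on }\mathcal M.\tag{8}$$
Choose $\varepsilon_0$ so that $C\delta\le1/4$. Then $R\ge\beta+D/2-o(v_n)$, and $cv_n\le\inf_{\mathcal M}R\le Cv_n$.

Consider the deterministic set
$$G=\{\Lambda\in\mathcal M:\ \beta(\Lambda)+D_\Lambda\le C_1v_n\}.$$
For $C_1$ large enough, $R\ge2\inf_{\mathcal M}R$ outside $G$. By (7), (8) and comparison with $\Lambda_0$, we may also assume that AIC selects in $G$. By Lemma 6, $D\asymp v_n$ on $G$.

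*Step 2: removing long cells.* For $\Lambda\in G$ of dimension $D$, put $\Lambda^+=\Lambda^{[D]}$ and let $D^+$ be its dimension. The nonnegative quantities $|I|-(1-\varepsilon)/D$ sum to $\varepsilon$, and each cell that is cut contributes at least $|I|/2$. The cut cells thus have total length at most $2\varepsilon$, and there are at most $2\varepsilon D$ new cells. By Lemma 7,
$$|D^+-D|+|Q(\Lambda^+)-Q(\Lambda)|+|X(\Lambda^+)-X(\Lambda)|\le C\rho v_n.\tag{9}$$
Let $\mathcal L'_D$ be the set of partitions in $\mathcal L_D(1-\varepsilon)$ whose cells have length at most $3/D$. Then $\Lambda^+\in\mathcal L'_{D^+}$.

*Step 3: proof of (i).* By (9) and Lemma 13(a), $X=O(\delta v_n)$ on $G$. Hence, by (6) and (8),
$$\Gamma+2D=R+2(D-Q)+X+o(v_n)=R+O(\delta v_n)\quad\text{on }G.$$
For AIC this gives $R(\hat\Lambda)\le\inf_{\mathcal M}R+C\delta v_n$, which proves (i).

*Step 4: the selected partition cannot have a small value of $Q$.* Take a penalty as in (ii). We claim that w.h.p.
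$$\hat\Lambda\in G\quad\Longrightarrow\quad Q(\hat\Lambda)\ge D_{\hat\Lambda}-C\rho v_n.\tag{10}$$

Fix a pair $(D,D')$ for which the set
$$G_{D,D'}=\{\Lambda\in G:\ D_\Lambda=D,\ D_{\Lambda^+}=D',\ \operatorname{pen}_0(\Lambda)<\infty\}$$
is nonempty. Let $T=T_{D'}$ be the projector of Lemma 13, and let $\mathcal F$ be the $\sigma$-field generated by the variables $W(Tf)$, $f\in L^2$. Define
$$\Phi(\Lambda)=2n\operatorname{pen}_0(\Lambda)+\beta(\Lambda)+W(Tg_{\Lambda^+}).$$
By (6), (9) and Lemma 13(b),
$$\Gamma+2n\operatorname{pen}=\Phi-Q+2n\operatorname{pen}_1(D)+O(\rho v_n)\quad\text{on }G_{D,D'}.\tag{11}$$

Choose an $\mathcal F$-measurable $\Lambda_1\in G_{D,D'}$ that minimizes $\Phi$ to within $1$. This is possible because it suffices to search a countable subset whose image under
$$\Lambda\mapsto\big(\text{knots of }\Lambda^+,\ 2n\operatorname{pen}_0(\Lambda)+\beta(\Lambda)\big)$$
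is dense in the image of $G_{D,D'}$.

Write $\Pi=\Pi_{\Lambda_1^+}$. The variables $W((\mathrm{Id}-T)f)$ are independent of $\mathcal F$. Conditionally on $\mathcal F$, the variable $Q(\Lambda_1^+)$ is therefore the squared norm of a Gaussian vector with covariance at most the identity. By Lemma 13(c),
$$\mathbb E[Q(\Lambda_1^+)\mid\mathcal F]=W[T\Pi T]+D'-\operatorname{tr}(T\Pi T)=D'+O(\rho v_n).$$
Applying (G1) conditionally, and then (9), we get $Q(\Lambda_1)\ge D-C\rho v_n$. This holds w.h.p. for all pairs $(D,D')$ at once.

If $\hat\Lambda\in G_{D,D'}$, then (11) gives
$$Q(\hat\Lambda)\ge Q(\Lambda_1)+\Phi(\hat\Lambda)-\Phi(\Lambda_1)-C\rho v_n\ge D-C\rho v_n.$$
This proves (10).

*Step 5: proof of (ii).* If $\hat\Lambda\notin G$, the conclusion follows from Step 1. Otherwise, let $D=D_{\hat\Lambda}$. By Lemma 11 and (G1), applied to all dimensions at once, some $\Lambda_*\in\mathcal N_D(\varepsilon)$ satisfies
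$$Q(\Lambda_*)\le(1-c\delta)D+o(v_n).$$

Refinement decreases the bias. With $b=\frac1{12}\int s'^2/s$, Lemma 6 therefore gives
$$\beta(\hat\Lambda)\ge\beta(\hat\Lambda^+)\ge(1-\varepsilon)^2\frac{bn}{D^2}-o(v_n),\qquad \beta(\Lambda_*)\le(1+\varepsilon)^2\frac{bn}{D^2}+o(v_n).$$
Combining these bounds with (6) and (10),
$$R(\hat\Lambda)-R(\Lambda_*)\ge(c\delta-C\rho)v_n.$$
Since $\rho/\delta\to0$ and $\inf_{\mathcal M}R\le Cv_n$, this proves (ii) for $\varepsilon_0$ small enough. $\square$

### 5.4 Technical lemmas

In Lemmas 8 to 11 the constants are absolute, and $\varepsilon\le1/4$. For $\Lambda,\Lambda'\in\mathcal L_D(1-\varepsilon)$, put $x_i=D|t_i-t'_i|$ and define the distances
$$d_2=\Big(\sum_ix_i\Big)^{1/2},\qquad d_\infty=\big(\max_ix_i\big)^{1/2}.$$
The functionals $\gamma_1,\gamma_2$ are defined in (G4). Passing to a subset at most doubles them.

**Lemma 8.** *For $D\ge1/\varepsilon$, the set $\mathcal L_D(1-\varepsilon)$ satisfies*
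$$\gamma_1(d_\infty)\le C\sqrt\varepsilon D,\qquad \gamma_2(d_2\wedge\rho\sqrt D)\le C\rho D,\qquad \gamma_2(d_2\wedge\sqrt D)\le C\delta D.$$

**Proof.** Write $Dt_i=(1-\varepsilon)i+\varepsilon y_i$. The sequence $y$ is nondecreasing from $0$ to $D$, and $x_i=\varepsilon|y_i-y'_i|$. Counting the possible sequences $(\lfloor y_i/v\rfloor)_i$ gives a cover by sets of $\ell^\infty$ diameter at most $v$. Their number is at most
$$\binom{D+\lfloor D/v\rfloor}D\le e^{Dh(v)},\qquad h(v)=\ln(1+1/v)+\frac{\ln(1+v)}v.$$
The entropy integral gives
$$\gamma_1(d_\infty)\le CD\int_0^\infty h(u^2/\varepsilon)\,du\le C\sqrt\varepsilon D.$$

For $\gamma_2$, we choose a net at each level $m$. When $2^m\ge3D$, use the preceding cover with $v=\exp(2-2^m\ln2/D)$. It has at most $2^{2^m}$ elements, each of $d_2$-diameter at most $\sqrt{\varepsilon Dv}$. These levels contribute at most $C\sqrt\varepsilon D$ in total. Bounding the distance by $\rho\sqrt D$ at all other levels proves the second claim.

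For the third claim, the levels with $2^m\le\varepsilon D$ contribute at most $C\sqrt\varepsilon D$, since the distance is at most $\sqrt D$. There remain at most $C\tau$ levels, those with $\varepsilon D<2^m<3D$.

Let $Y$ be the linear interpolation of the points $(i/D,y_i/D)$. Under the map $(z,y)\mapsto((z+y)/2,(y-z)/2)$, its graph becomes that of a piecewise linear, 1-Lipschitz function $f$ on $[0,1]$ that vanishes at both ends. The map halves areas, so
$$d_2^2\le C\varepsilon D^2\int|Y-Y'|=2C\varepsilon D^2\int|f-f'|\le2C\varepsilon D^2\|f-f'\|.$$

Take the nets provided by (G5). By Hölder's inequality, the remaining levels contribute at most
$$C\sqrt\varepsilon D\sum_m\big(2^m\Delta_m(f)\big)^{1/2}\le C\sqrt\varepsilon D\,\tau^{3/4}\Big(\sum_m(2^m\Delta_m(f))^2\Big)^{1/4}\le C\delta D.\qquad\square$$

**Lemma 9.** *On $\mathcal L_D(1-\varepsilon)$,*
$$\|\Pi_\Lambda-\Pi_{\Lambda'}\|_{\rm HS}\le C(d_2\wedge\sqrt D),\qquad \|\Pi_\Lambda-\Pi_{\Lambda'}\|_{\rm op}\le C(d_\infty\wedge1).\tag{12}$$
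*For $D\ge1/\varepsilon$ and $u\ge1$, with probability at least $1-3e^{-u}$,*
$$\sup_{\mathcal L_D(1-\varepsilon)}|Q-D|\le C(\delta D+\sqrt{Du}+u).$$

**Proof.** Let $e_i=\mathbf 1_{I_i}/\sqrt{|I_i|}$, and let $U:\mathbb R^D\to L^2$ be the isometry with columns $e_i$. Then
$$\|e_i-e'_i\|^2\le4|I_i\triangle I'_i|/|I_i|\le C(x_{i-1}+x_i).$$
This gives $\|U-U'\|_{\rm HS}\le Cd_2$. Each point belongs to at most two of the sets $I_i\cup I'_i$, so we also have $\|U-U'\|_{\rm op}\le Cd_\infty$.

Since $\Pi_\Lambda=UU^*$ is a projector of rank $D$, (12) follows. The last claim follows from (G2), (G4) and Lemma 8. $\square$

**Lemma 10.** *Let $L=4^k$ with $k\ge1$, and let $B_1,\dots,B_{L-1}$ be independent two-sided Brownian motions. Let $\mathcal X$ be the set of sequences with $x_0=x_L=0$ and $|x_i-x_{i-1}|\le1$. Then*
$$\mathbb E\max_{x\in\mathcal X}\sum_iB_i(x_i)\ge cLk^{3/4}.$$

**Proof.** Let $J$ range over the 4-adic subintervals of $[0,L]$ of lengths $4,\dots,4^k$. Let $\varphi_J$ be continuous and zero outside $J$, with slopes $+1,-1,-1,+1$ on the four quarters of $J$. Its sums over the integers of the two halves of $J$ are $\pm(|J|/4)^2$.

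Put $\eta=1/\lceil\sqrt{2k}\rceil$. For signs $\omega=(\omega_J)$, define
$$x^\omega=\eta\sum_Ja_J\omega_J\varphi_J,$$
where the $a_J$ are determined from coarse to fine scales. We set $a_J=1$ if the sum of the terms indexed by strict ancestors of $J$ has slope in $(-1,1)$ on $J$, and $a_J=0$ otherwise. All slopes are multiples of $\eta$, so $x^\omega\in\mathcal X$. If $a_J=0$, the same holds for all descendants of $J$.

Let $\omega|J$ be the list of the signs of $J$ and its ancestors. With independent standard Gaussians $Z_{J,\omega|J}$, define
$$Y_\omega=\frac{\sqrt\eta}4\sum_Ja_J|J|\,Z_{J,\omega|J}.$$
Given $\omega$ and $\omega'$, let $\mathcal D$ be the set of maximal intervals at which their signs differ. These intervals do not overlap, and on them $a_J$ is the same for $\omega$ and $\omega'$. We have
$$\mathbb E(Y_\omega-Y_{\omega'})^2\le\frac\eta8\sum_{J\in\mathcal D}a_J\sum_{J'\subset J}|J'|^2\le\frac\eta6\sum_{J\in\mathcal D}a_J|J|^2.$$

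Now sum $x^\omega-x^{\omega'}$ over the integers of one half of some $J\in\mathcal D$. The terms of the strict ancestors cancel, and those of the strict descendants sum to zero. The result is $\pm2\eta a_J(|J|/4)^2$. Since $x^\omega-x^{\omega'}$ vanishes at the endpoints of these halves,
$$\sum_i|x_i^\omega-x_i^{\omega'}|\ge\frac\eta4\sum_{J\in\mathcal D}a_J|J|^2.$$
The left side is the variance of the corresponding increment of $\sum_iB_i(x_i^\omega)$. By (G3), it suffices to bound $\mathbb E\max Y_\omega$ from below.

Choose the signs from coarse to fine, each time taking the larger of the two available Gaussians. The chosen signs are independent and uniform, and each chosen Gaussian has conditional mean $1/\sqrt\pi$. Along a branch, the slope is a symmetric random walk with step $\eta$, stopped at $\pm1$. Its second moment gives $\mathbb P(a_J=0)\le k\eta^2\le1/2$. Thus
$$\mathbb E\max_\omega Y_\omega\ge\frac{\sqrt\eta\,kL}{8\sqrt\pi}\ge cLk^{3/4}.\qquad\square$$

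**Lemma 11.** *For $\varepsilon$ small enough, there is an integer $L=L(\varepsilon)$ such that*
$$\mathbb E\max_{\mathcal N_L(\varepsilon)}Q\ge(1+c\delta)L,\qquad \mathbb E\min_{\mathcal N_D(\varepsilon)}Q\le(1-c\delta)D+L\quad\text{for all }D.$$

**Proof.** Let $L=4^k$ be the largest power of $4$ not exceeding $\varepsilon^{-1/2}$, so that $k\asymp\tau$. Put $h=\sqrt\varepsilon$. Rescale to $[0,L]$ and use the knots $i+\varepsilon x_i$ with $x\in\mathcal X$. Note that $|\varepsilon x_i|\le h$.

Extend $W$ to the real line and set
$$Z_i=W(i-h)-W(i-1+h),\qquad V_i(v)=W(i+v)-W(i)\quad(|v|\le h).$$
These variables and processes are mutually independent. The increment over the $i$th cell is $Z_i+r_i$, where
$$r_i=V_i(\varepsilon x_i)-V_i(-h)+V_{i-1}(h)-V_{i-1}(\varepsilon x_{i-1}).$$
We have $\mathbb E\sup_xr_i^2\le Ch$, and the cell lengths lie in $[1-\varepsilon,1+\varepsilon]$. Hence
$$Q=\sum_iZ_i^2+2\sum_iZ_i\big(V_{i-1}(h)-V_i(-h)\big)+2\sum_{i=1}^{L-1}(Z_i-Z_{i+1})V_i(\varepsilon x_i)+E(x),$$
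with $\mathbb E\sup_x|E(x)|\le C\sqrt\varepsilon L$.

The first two sums do not depend on $x$ and have total mean $(1-2h)L$. In the third sum, the symmetry of the $V_i$ allows us to replace $Z_i-Z_{i+1}$ by its absolute value. Jensen's inequality, Brownian scaling and Lemma 10 then show that its maximum has mean at least $c\sqrt\varepsilon Lk^{3/4}$. By symmetry, its minimum has the opposite mean.

Since $\sqrt\varepsilon=o(\delta)$, we obtain $\mathbb E\max Q\ge(1+c\delta)L$ and $\mathbb E\min Q\le(1-c\delta)L$ on $\mathcal N_L(\varepsilon)$. For general $D$, concatenate $\lfloor D/L\rfloor$ such blocks and complete with unit cells. $\square$

**Lemma 12.** *For each $A\in(0,1]$ there is $c_A>0$ such that $\mathbb E\inf_{\mathcal L_D(A)}\sqrt Q\ge c_A\sqrt D$ for all large $D$.*

**Proof.** Rescale to $[0,D]$, fix an integer $L$, and let $D\ge2L$. Distinct knots lie in distinct intervals $G_j=[jA,(j+1)A)$, $0\le j\le D/A$. Call a pair $j<j'$ *close* if $j'-j\le8L/A+1$ and $|W(t)-W(t')|\le1$ for some $t\in G_j$ and $t'\in G_{j'}$.

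The increment across the gap between $G_j$ and $G_{j'}$ is independent of the oscillations on these two intervals. Bounding its density shows that the pair is close with probability at most $C_A(j'-j)^{-1/2}$. The expected number of close pairs is thus at most $C_AD\sqrt L$.

Suppose that $Q(\Lambda)\le D/(64L^2)$ for some $\Lambda$. Form at least $D/(2L)$ disjoint groups of $L$ consecutive cells. At most $D/(8L)$ groups have length greater than $8L$, and at most $D/(8L)$ contribute more than $1/(8L)$ to $Q$.

In each remaining group, Cauchy–Schwarz shows that the values of $W$ at any two knots differ by at most $1$. There are therefore at least $DL/8$ close pairs. By Markov's inequality, this has probability at most $1/2$ once $L$ is large enough in terms of $A$. $\square$

**Lemma 13.** *Fix $0<c_2<C_2$ and $\varepsilon\le1/4$. There are deterministic orthogonal projectors $T_D$ of $L^2[0,1]$ such that w.h.p., for all $c_2v_n\le D\le C_2v_n$ and all $\Lambda\in\mathcal L'_D$:*

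*(a) $|X(\Lambda)|\le C\delta D$;*

*(b) $|W((\mathrm{Id}-T_D)g_\Lambda)|\le C\rho D$;*

*(c) $|W[T_D\Pi_\Lambda T_D]-\operatorname{tr}(T_D\Pi_\Lambda T_D)|\le C\rho D$.*

*The constant $C$ depends only on $s,c_2,C_2$.*

**Proof.** We have $n\asymp D^3$ and $|g_\Lambda|\le C\sqrt D$. In each use of (G4) below, the deviation terms and the value at the base point are $O(\sqrt{D\ln n})=o(D)$.

(a) The set $I_i\setminus I'_i$ has length at most $(x_{i-1}+x_i)/D$. On $I_i\cap I'_i$, the Lipschitz property of $s$ gives
$$|s_\Lambda-s_{\Lambda'}|\le C\min(1,x_{i-1}+x_i)/D.$$
Each of the two sets thus contributes at most $C(x_{i-1}+x_i)$ to $\|g_\Lambda-g_{\Lambda'}\|^2$. Hence
$$\|g_\Lambda-g_{\Lambda'}\|\le C(d_2\wedge\sqrt D),\tag{13}$$
and (a) follows from (G4) and Lemma 8.

*Definition of $T=T_D$.* Let $q=\lceil\tau\rceil$. Group the intervals of the grid of mesh $1/D$ into consecutive blocks of $q$ intervals. On a block, $Tf(z)$ is the average of $f$ over the $q$ points of the block that are congruent to $z$ modulo $1/D$. On the fewer than $q$ remaining intervals, $Tf=0$.

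(b) Writing an empirical variance as an average of squared differences gives
$$\|(\mathrm{Id}-T)g_\Lambda\|^2\le\max_{1\le j<q}\int_0^{1-j/D}|g_\Lambda(z+j/D)-g_\Lambda(z)|^2dz+Cq.$$
Let $\sigma(z)$ be $z$ minus the midpoint of its cell. Uniformly,
$$g_\Lambda=2\sqrt n\,\frac{s'}{\sqrt s}\,\sigma+o(\sqrt D).$$
As $s'/\sqrt s$ is uniformly continuous, the integral above is at most
$$Cn\int_0^{1-j/D}|\sigma(z+j/D)-\sigma(z)|^2dz+o(D).$$

For $0\le i\le D-j$, put $w_i=D|t_{i+j}-t_i-j/D|$. The numbers $D|I_l|-1$ sum to zero and are at least $-\varepsilon$, so
$$\sum_iw_i\le j\sum_l\big|D|I_l|-1\big|\le2j\varepsilon D.$$
The difference $|\sigma(z+j/D)-\sigma(z)|$ never exceeds $3/D$. If $z\in I_i$ and $z+j/D\in I_{i+j}$, it is also at most $(w_{i-1}+w_i)/D$. The other points of $I_i$ have measure at most $(w_{i-1}+w_i)/D$. Including the last $j$ cells, the integral of the squared difference is at most $Cj(\varepsilon D+1)/D^3$.

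It follows that $\|(\mathrm{Id}-T)g_\Lambda\|\le C\rho\sqrt D$ for large $n$. By (13), the canonical distance of the process in (b) is then at most $C(d_2\wedge\rho\sqrt D)$. Apply (G4) and Lemma 8.

(c) Identify $L^2[0,1]$ with $D$ copies of $L^2[0,1/D]$, and write $H=\Pi_\Lambda-\Pi_{\Lambda'}$ as a matrix of operators $H_{ab}$. Since all cells have length at most $3/D$, we have $H_{ab}=0$ for $|a-b|>3$. Summing over pairs of blocks $\mathsf B,\mathsf B'$,
$$\|THT\|_{\rm HS}^2=\sum_{\mathsf B,\mathsf B'}\Big\|\frac1q\sum_{a\in\mathsf B,\,b\in\mathsf B'}H_{ab}\Big\|_{\rm HS}^2\le\frac7q\|H\|_{\rm HS}^2,$$
because each inner sum has at most $7q$ nonzero terms. Also $\|THT\|_{\rm op}\le\|H\|_{\rm op}$.

By (12), (G2), (G4) and Lemma 8, the supremum in (c) is at most
$$C(\delta/\sqrt q+\sqrt\varepsilon)D+o(D)\le C\rho D.\qquad\square$$

### 5.5 Probabilistic tools

**(G1) Gaussian concentration** [5]. If $Y$ is a 1-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}Y\le1$ and $\mathbb P(|Y-\mathbb EY|\ge\sqrt{2u})\le2e^{-u}$. By finite approximation, this applies to suprema and infima of $\sqrt Q$ over deterministic families.

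**(G2) Quadratic forms** [5]. For $H$ symmetric of finite rank,
$$\mathbb P\big(|W[H]-\operatorname{tr}H|>2\sqrt u\,\|H\|_{\rm HS}+2u\|H\|_{\rm op}\big)\le2e^{-u}.$$

**(G3) Sudakov–Fernique comparison** [5]. If two centered Gaussian vectors satisfy $\mathbb E(Y_a-Y_b)^2\le\mathbb E(Y'_a-Y'_b)^2$ for all $a,b$, then $\mathbb E\max Y\le\mathbb E\max Y'$.

**(G4) Generic chaining** [8, Theorem 3.5 and (4)]. For a distance $d$ on a set $\mathcal T$, let
$$\gamma_\alpha(d)=\inf\,\sup_{t\in\mathcal T}\sum_{m\ge0}2^{m/\alpha}d(t,\mathcal T_m),$$
where the infimum is over sequences of subsets with $|\mathcal T_0|=1$ and $|\mathcal T_m|\le2^{2^m}$. In terms of covering numbers, $\gamma_1(d)\le C\int_0^\infty\ln N(\mathcal T,d,u)\,du$.

Suppose that a separable process satisfies
$$\mathbb P\big(|Y_t-Y_{t'}|>\sqrt u\,d(t,t')+u\,d'(t,t')\big)\le2e^{-u}$$
for all $t,t'$ and $u$. Then for each $t_0$ and $u\ge1$, with probability at least $1-e^{-u}$,
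$$\sup_t|Y_t-Y_{t_0}|\le C\big(\gamma_2(d)+\gamma_1(d')+\sqrt u\operatorname{diam}_d\mathcal T+u\operatorname{diam}_{d'}\mathcal T\big).$$

**(G5) The ellipsoid theorem for Lipschitz functions** [17, Section 4.1]. The set of piecewise linear, 1-Lipschitz functions on $[0,1]$ that vanish at $0$ and $1$ admits partitions $\mathcal A_m$, with $|\mathcal A_m|\le2^{2^m}$, such that
$$\sup_f\sum_{m\ge0}\big(2^m\Delta_m(f)\big)^2\le C.$$
Here $\Delta_m(f)$ is the $L^2$ diameter of the element of $\mathcal A_m$ that contains $f$.

**(G6) Strong approximation** [9]. A sample with continuous distribution function $F$ and empirical distribution function $F_n$ can be coupled with a Brownian bridge $B^\circ$ so that, for all $u>0$,
$$\mathbb P\Big(\sup\big|\sqrt n(F_n-F)-B^\circ\circ F\big|>C\frac{\ln n+u}{\sqrt n}\Big)\le Ce^{-u}.$$
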